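\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\flux}{\mathbf{m}}

\title{Multilevel Optimal Transport in Linear Time:\\ Wasserstein-1 Distances to Grid Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic multilevel primal-dual algorithm that computes the Wasserstein-1 distance between any two distributions on a grid of step $h=1/N$ in $[0,1]^d$, up to an additive error $h$, in $O(N^d)$ operations. The bound is optimal. It holds in every fixed dimension $d\ge2$ and for every $\ell_p$ ground cost, with no assumption on the data. The algorithm also returns a feasible flux and feasible Kantorovich potentials that certify the error. In two dimensions, this improves the conditional $O(N^3\log N)$ bound of Liu, Yin, Li and Chow to an unconditional $O(N^2)$, which is also below the bounds obtained from the fastest minimum cost flow algorithms.
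\end{abstract}

\section{Introduction}
Optimal transport compares two probability distributions through the cheapest way of moving one onto the other. When the ground cost is a norm, the result is the Wasserstein-1 distance, a standard tool in image retrieval \cite{RTG} and machine learning \cite{ACB}. The data are often histograms on a grid of step $h=1/N$ in $[0,1]^d$. Binning already perturbs the distance by $O(h)$, so an additive error of order $h$ is the natural target. For elliptic equations, multigrid methods reach the discretization error with a bounded number of operations per grid point. We prove that this is also possible for the Wasserstein-1 distance.

Several families of algorithms apply to this problem. Li et al.\ \cite{LROYG} and Jacobs et al.\ \cite{JLLO} solved its flux formulation by primal-dual iterations. Liu, Yin, Li and Chow \cite{LYLC} accelerated both methods by initializing each grid from a coarser one. Their complexity theorems \cite[Theorems 4.3 and 4.6]{LYLC} assume that the discrete solutions are uniformly bounded in $L^2$, that solutions on successive grids are close, and that the tolerances lie below thresholds which are not explicit. With empirically chosen exponents and tolerances, their best bound for $d=2$ is $O(N^3\log N)$. Multiscale linear programming methods \cite{OR,Sch,Mag} are fast in practice, but no worst-case linear bound at grid accuracy is known for them. Quadtree and wavelet estimates \cite{IT,SJ} take linear time on a grid, but are only accurate up to a multiplicative distortion. The $(1+\delta)$-approximation schemes \cite{She,KNP,FL} lose a power of $1/\delta$, which becomes a power of $N$ at grid accuracy.

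The best unconditional bounds that we know come from minimum cost flow. For the $\ell_1$ and $\ell_\infty$ costs, the problem is a flow problem with $O(N^d)$ edges; see \cite{BGV} for the planar case. The almost-linear solvers \cite{CKLPPS,vdB} then take time $N^{d+o(1)}$. For the Euclidean cost in the plane, the same solvers can be run on the graph of Burago and Ivanov \cite{BI}, whose distances have bounded additive error. For the $\ell_1$ cost in the plane, the solver of Dong et al.\ \cite{Dong} takes expected time $N^2\log^{O(1)}N$.

\paragraph{Motivations and our contributions}
We remove the assumptions of \cite{LYLC} and all superlinear factors in the bounds above. Theorem \ref{thm:main} gives error $h$ in $O(N^d)$ operations for all $d\ge2$ and $1\le p\le\infty$, with a constant that depends only on $d$. To our knowledge, such a bound was not known for any of these pairs $(d,p)$.

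We first replace finite differences by a network with $O(N^d)$ edges that reproduces all $\ell_p$ distances up to $O(h)$. Its aggregation at scale $2^lh$ has size about $4^{-l}N^d$. We then replace the cascadic pass of \cite{LYLC} by a single recursive cycle in which every level calls the next coarser one three times. Up to powers of $l+1$, level $l$ costs $(3/4)^lN^d$ operations and contributes $(2/3^{3/4})^lh$ to the error. Both series converge.

Several ingredients come from earlier work. Updating dual blocks at different rates, with one Bregman term for each rate, is due to Zhang and Jaillet \cite{ZJ} and is related to gradient sliding \cite{Lan}. Their method updates the whole primal vector at every step. We avoid this by putting the entropies on aggregated flows, which gives a recursion like that for entropies on trees \cite{HGPS}. The dual step is an optimistic, scale-free online learning rule in the manner of \cite{RS,OP}. Routing through portals on dyadic hyperplanes goes back to Arora \cite{Aro}, and repairing a residual along a quadtree follows \cite{IT,She,KNP}. We prove every estimate that we need, apart from Kantorovich--Rubinstein duality.

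Section \ref{sec:problem} states the problem and constructs the network. Section \ref{sec:algo} describes the algorithm, and Section \ref{sec:analysis} bounds its error and cost. The two geometric lemmas are proved in the appendices.

\section{Problem description}\label{sec:problem}
Fix $d\ge2$ and $1\le p\le\infty$. Let $\rho^0,\rho^1$ be probability measures on $\Omega^h=\{0,h,\dots,1\}^d$, given as arrays, and let $\rho=\rho^0-\rho^1$. Their Wasserstein-1 distance is
\[
W_1(\rho^0,\rho^1)=\min_{\pi}\sum_{x,y\in\Omega^h}\|x-y\|_p\,\pi(x,y),
\]
where $\pi\ge0$ has marginals $\rho^0$ and $\rho^1$. By Kantorovich--Rubinstein duality \cite{Vil}, this is also the maximum of $\langle\phi,\rho\rangle$ over functions $\phi$ on $[0,1]^d$ that are $1$-Lipschitz for $\|\cdot\|_p$.

\subsection{Problem settings}
A \emph{flux} is a finite sum $\flux=\sum_iw_i[z_i,z_i']$ of oriented segments in the domain, with real weights. Its divergence and cost are
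\[
\dv\flux=\sum_iw_i(\delta_{z_i}-\delta_{z_i'}),\qquad f(\flux)=\sum_i|w_i|\,\|z_i-z_i'\|_p .
\]
We call $(\flux,\phi^0,\phi^1)$ an \emph{$\varepsilon$-solution} if
\begin{gather}
\dv\flux=\rho,\qquad \phi^0(x)-\phi^1(y)\le\|x-y\|_p\quad\text{for all grid points }x,y,\label{eq:feas}\\
f(\flux)\le\langle\phi^0,\rho^0\rangle-\langle\phi^1,\rho^1\rangle+\varepsilon.\label{eq:gap}
\end{gather}
The two formulas for $W_1$ and \eqref{eq:feas} give $\langle\phi^0,\rho^0\rangle-\langle\phi^1,\rho^1\rangle\le W_1\le f(\flux)$. An $\varepsilon$-solution therefore determines $W_1$ up to $\varepsilon$.

As in \cite{LYLC}, complexity is an operation count in exact arithmetic. We charge one unit for a real arithmetic operation, comparison, exponential or logarithm, and for an operation on an index of logarithmic length. All constants in $O(\cdot)$ depend only on $d$.

\subsection{Discretization}
From here through Theorem \ref{thm:cycle}, lengths are measured in units of $h$. The domain is thus $[0,N]^d$ and the grid is $\{0,\dots,N\}^d$. Define $L\ge1$ by $2^{L-1}\le N<2^L$. An \emph{$l$-cube} is a set $2^l(\mathbf i+[0,1)^d)$, $\mathbf i\in\Z^d$, that meets the domain, and $Q_l(z)$ is the $l$-cube containing $z$. For $0\le l\le L$ there are at most $2^{(L-l)d}$ such cubes. For an $l$-cube $Q$, let $Q^+$ be the union of the $l$-cubes whose index differs from that of $Q$ by at most $6$ in each coordinate.

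Let $\eta_k$ be the largest integer power of two not exceeding $(k+1)^{-2}$. For $0\le k<L$, the set $V_k$ has one vertex at each point of $[0,N]^d\cap\eta_k\Z^d$ with at least one coordinate in $2^k\Z$. In particular $V_0$ is the grid, and we regard $\rho$ as supported on $V_0$.

For $0\le k<L$, the set $E_k$ consists of the directed edges $e=(e^-,e^+)$ between vertices of $V_k\cup V_{k+1}$ whose positions $z,z'$ have the following property. For some axis $i_0$ and some $t\in 2^k\{\pm1,\dots,\pm7\}$, we have $z_{i_0}\in2^k\Z$ and $z'_{i_0}=z_{i_0}+t$, and for each $i\ne i_0$ there is an integer $0\le j\le k/2$ with
\begin{equation}\label{eq:edge}
z_i,z_i'\in2^j\eta_{k+1}\Z,\qquad \dist\big(z_i'-z_i,\{-t,0,t\}\big)\le30\cdot4^j .
\end{equation}
Note that $\|z-z'\|_\infty\le37\cdot2^k$. The length of $e$ is $c_e=\|z-z'\|_p$.

For other values of $k$, both sets are empty. Let $V$ and $E$ be the \emph{disjoint} unions of the $V_k$ and of the $E_k$, and call $k$ the \emph{class} of a vertex or edge. For a flow $m\in\R^E$, let $(\dv m)(v)$ be the outflow minus the inflow at $v$. The following lemma is proved in Appendix \ref{app:network}.

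\begin{lemma}\label{lem:network}
\begin{enumerate}
\item We have $|V_k|+|E_k|=O(N^d2^{-k}(k+1)^{5d})$. Each $k$-cube contains the tails of $O(2^{dk})$ edges of $E_k$. The network can be built in $O(N^d)$ operations.
\item For $x,y\in V_0$, there is a path from $x$ to $y$ of length at most $\|x-y\|_p+100d^2$. Its edges split into two groups, each with at most one edge of every class. An edge of class $k$ has its tail in $Q_k(x)^+$ if it is in the first group, and in $Q_k(y)^+$ if it is in the second.
\end{enumerate}
\end{lemma}

\section{Algorithm description}\label{sec:algo}
The algorithm uses levels $l=0,\dots,L$, where level $0$ is the finest.

\subsection{Cross-level aggregation}
Level $l$ involves only the vertices and edges of class $k\le2l+1$. We partition these vertices into a family $\cV_l$ of \emph{clusters}, and these edges into a family $\cE_l$ of \emph{bundles}.
\begin{itemize}
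\item Each vertex of class $2l$ or $2l+1$ forms its own cluster. The vertices of class less than $2l$ are grouped by their $l$-cube.
\item Each edge of class $2l-1$, $2l$ or $2l+1$ forms its own bundle. For each $k\le2l-2$, the edges of $E_k$ are grouped by the pair $(Q_l(e^-),Q_l(e^+))$.
\end{itemize}
The singletons of class $2l$ or $2l+1$ are called \emph{new} on level $l$. Sets on different levels are treated as different objects. Every cluster $S$ or bundle $\alpha$ on a level $l<L$ lies in a unique one on level $l+1$, its \emph{parent} $S'$ or $\alpha'$. A cluster or bundle that is not new is the disjoint union of its children.

Put $(P_lm)(\alpha)=\sum_{e\in\alpha}m_e$ for $\alpha\in\cE_l$, and $b_l(S)=\rho(S)$ for $S\in\cV_l$. Define
\[
A_l(S,\alpha)=\mathbf 1[e^-\in S]-\mathbf 1[e^+\in S]\qquad(e\in\alpha).
\]
This does not depend on the choice of $e$, because an edge of class at most $2l-2$ has both endpoints in classes less than $2l$. Edges of class greater than $2l+1$ touch no cluster of level $l$. Hence
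\begin{equation}\label{eq:res}
(b_l-A_lP_lm)(S)=\sum_{v\in S}(\rho-\dv m)(v).
\end{equation}
Each column of $A_l$ has at most two nonzero entries, and they are $\pm1$. The next lemma is proved in Appendix \ref{app:levels}.

\begin{lemma}\label{lem:levels}
We have $|\cV_l|+|\cE_l|=O(N^d4^{-l}(l+1)^{5d})$. All clusters, bundles and parents, and all $A_l$ and $b_l$, can be computed in $O(N^d)$ operations.
\end{lemma}

\subsection{Parameter choices}
No tolerance has to be tuned. We set
\begin{equation}\label{eq:param}
T_l=3^l,\qquad s_l=d\,2^{l+1},\qquad \gamma_l=16s_lT_l^{-3/4},\qquad \beta_l=\gamma_lT_l .
\end{equation}
For $e\in E_k$, and for a bundle $\alpha\in\cE_l$ of class $k$, let
\[
\tilde c_e=c_e+\sum_{i=\lfloor k/2\rfloor}^L\gamma_i,\qquad \Lambda_\alpha=\sum_{i=\lfloor k/2\rfloor}^l\beta_i .
\]
Bundles with the same parent have the same $\Lambda_\alpha$. For $m\ge0$,
\begin{equation}\label{eq:surcharge}
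\langle\tilde c,m\rangle=\langle c,m\rangle+\sum_{l=0}^L\gamma_l\|P_lm\|_1 .
\end{equation}
Let $\omega$ be the sum of $\rho^0$, $\rho^1$ and the uniform probability measure on the grid. The initial flow is
\[
m^0_e=2^{-dk}\,\omega\big(Q_k(e^-)^+\big),\qquad e\in E_k .
\]
It is positive, since every cube contains a grid point. Summing over $k$-cubes gives $\sum_Q\omega(Q^+)\le3\cdot13^d$, so Lemma \ref{lem:network} yields
\begin{equation}\label{eq:prior}
\sum_{e\in E_k}m_e^0=O(1).
\end{equation}

\subsection{The multilevel cycle}
We work with the min-max problem
\[
\min_{m\ge0}\ \max_{\varphi_l\in[-1,1]^{\cV_l}}\cL(m,\varphi),\qquad
\cL(m,\varphi)=\langle\tilde c,m\rangle+\sum_{l=0}^Ls_l\langle\varphi_l,\,b_l-A_lP_lm\rangle .
\]
Each multiplier follows the same scalar rule. Given its past residuals $r^0,\dots,r^{n-1}$, put
\begin{equation}\label{eq:dual}
\begin{gathered}
B_{n-1}=\sum_{i=1}^{n-1}r^i,\qquad \sigma_{n-1}=\Big(\sum_{i=1}^{n-1}(r^i-r^{i-1})^2\Big)^{1/2},\\
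\varphi^n\in\argmax_{|\varphi|\le1}\Big\{\varphi\,(B_{n-1}+r^{n-1})-\frac{\sigma_{n-1}}2|\varphi|^2\Big\}.
\end{gathered}
\end{equation}
The maximizer is a clipped quotient, or a sign when $\sigma_{n-1}=0$. With running sums, it costs $O(1)$ operations.

The $n$th call on level $l$ produces multipliers $\varphi_l^n$ and a positive vector $a_l^n\in\R^{\cE_l}$. We start from $a_l^0=P_lm^0$ and write $r_l^n=b_l-A_la_l^n$. For a new bundle $\alpha=\{e\}$, we fix $\theta_\alpha=\tilde c_e$. For the other bundles, $\theta_\alpha$ is supplied by the calling level.

\begin{algo}[the $n$th call of $\mathrm{Cycle}(l)$]\label{alg:cycle}\leavevmode
\begin{enumerate}
\item For $S\in\cV_l$, obtain $\varphi_l^n(S)$ by applying \eqref{eq:dual} to $r_l^0(S),\dots,r_l^{n-1}(S)$.
\item For $\alpha\in\cE_l$, set $\kappa_\alpha=\theta_\alpha-s_l(A_l^*\varphi_l^n)(\alpha)-\beta_l\log a_l^{n-1}(\alpha)$.
\item If $l=L$, set $a_L^n(\alpha)=\exp(-\kappa_\alpha/\Lambda_\alpha)$ for all $\alpha$, and return.
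\item (Restriction.) For each parent $\alpha'\in\cE_{l+1}$, with children $\alpha$, set
\[
Z_{\alpha'}=\sum_{\alpha\subset\alpha'}\exp(-\kappa_\alpha/\Lambda_\alpha),\qquad
\theta_{\alpha'}=-\Lambda_\alpha\log Z_{\alpha'},\qquad
q_\alpha=\frac{\exp(-\kappa_\alpha/\Lambda_\alpha)}{Z_{\alpha'}} .
\]
\item Call $\mathrm{Cycle}(l+1)$ three times.
\item (Interpolation.) For $\alpha\in\cE_l$, set $a_l^n(\alpha)=\frac{q_\alpha}3\sum_{i=3n-2}^{3n}a_{l+1}^i(\alpha')$.
\end{enumerate}
\end{algo}

One call of $\mathrm{Cycle}(0)$ visits level $l$ exactly $T_l$ times. During the cycle we accumulate
\begin{equation}\label{eq:avg}
\bar\varphi_l=\frac1{T_l}\sum_{n=1}^{T_l}\varphi_l^n,\qquad
R_l=\frac1{T_l}\sum_{n=1}^{T_l}r_l^n,\qquad
\bar m_e=\frac1{T_l}\sum_{n=1}^{T_l}a_l^n(\{e\}),
\end{equation}
where the last formula uses the level on which $\{e\}$ is new.

\subsection{Flux and Kantorovich potentials}
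For a new cluster $S$, let $o(S)$ be the position of its vertex. For any other cluster, let $o(S)$ be the lower corner of its cube. We send each residual to the parent cluster:
\begin{equation}\label{eq:flux}
\flux=\sum_{e\in E}\bar m_e[e^-,e^+]+\sum_{l<L}\sum_{S\in\cV_l}R_l(S)\,[o(S),o(S')].
\end{equation}
For a vertex $v$, a $k$-cube $Q$ and a grid point $x$, define
\begin{gather*}
\psi(v)=\sum_{l=0}^L\ \sum_{S\in\cV_l:\,v\in S}s_l\bar\varphi_l(S),\\
\zeta_k(Q)=\max\Big(\{0\}\cup\{\psi(e^-)-\psi(e^+)-c_e:\ e\in E_k,\ e^-\in Q^+\}\Big),\qquad
\zeta(x)=\sum_{k<L}\zeta_k(Q_k(x)).
\end{gather*}
Thus $\zeta$ measures the violation of the edge constraints near $x$. The potentials on $V_0$ are
\begin{equation}\label{eq:pot}
\phi^0=\psi-\zeta,\qquad \phi^1=\psi+\zeta+100d^2 .
\end{equation}

\begin{algo}[the complete method]\label{alg:full}
Build the network, the levels and the vectors $a_l^0$. Call $\mathrm{Cycle}(0)$ once. Output \eqref{eq:flux} and \eqref{eq:pot}.
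\end{algo}

\section{Analysis of computational costs}\label{sec:analysis}
For vectors $u\ge0$ and $a>0$, let
\[
D(u\,\|\,a)=\sum_i\big(u_i\log(u_i/a_i)-u_i+a_i\big),\qquad 0\log0=0 .
\]
This is the Bregman divergence of $\sum_iH(u_i)$, where $H(X)=X\log X-X$. It is convex in each argument. Applying $\log w\ge1-1/w$ to $w=\sqrt{u_i/a_i}$ gives
\begin{equation}\label{eq:hell}
D(u\,\|\,a)\ge\sum_i(\sqrt{u_i}-\sqrt{a_i})^2 .
\end{equation}

\subsection{Analysis of Algorithm \ref{alg:cycle}}
We first show that the cycle implicitly performs $T_L$ proximal steps on the whole network. The $\tau$th call on level $L$ takes place within call number $n_l(\tau)=\lceil\tau/3^{L-l}\rceil$ on level $l$. Write $\varphi^{(\tau)}=(\varphi_l^{n_l(\tau)})_{l=0}^L$ and
\[
\Phi_\tau(m)=\cL(m,\varphi^{(\tau)})+\sum_{l=0}^L\beta_lD\big(P_lm\,\big\|\,a_l^{n_l(\tau)-1}\big).
\]

\begin{lemma}\label{lem:implicit}
For $1\le\tau\le T_L$, the function $\Phi_\tau$ has a unique minimizer $m^\tau$ over $m\ge0$, and $m^\tau>0$. The vector $a_l^n$ is the mean of $P_lm^\tau$ over $\{\tau:n_l(\tau)=n\}$. Consequently,
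\[
\bar m=\frac1{T_L}\sum_{\tau=1}^{T_L}m^\tau,\qquad P_l\bar m=\frac1{T_l}\sum_{n=1}^{T_l}a_l^n,\qquad R_l=b_l-A_lP_l\bar m .
\]
\end{lemma}

\begin{proof}
Let $\theta,\kappa,q$ have the values they hold during the $\tau$th call on level $L$. Write $X_\alpha=\sum_{e\in\alpha}m_e$. Up to a constant,
\[
\Phi_\tau(m)=\sum_e\tilde c_em_e+\sum_l\sum_{\alpha\in\cE_l}\big(\beta_lH(X_\alpha)+(\kappa_\alpha-\theta_\alpha)X_\alpha\big).
\]
Collect the terms belonging to a bundle $\alpha$, to its descendants and to its edges. We claim that the minimum of their sum subject to $X_\alpha=X$ is $\Lambda_\alpha H(X)+\kappa_\alpha X$.

For a new bundle on level $l$, this holds because $\Lambda_\alpha=\beta_l$ and $\theta_\alpha=\tilde c_e$. Suppose it holds for the children $\alpha$ of $\alpha'\in\cE_{l+1}$, and let $\Lambda$ be their common value of $\Lambda_\alpha$. If $X_\alpha=w_\alpha X$ for a probability vector $w$, the children contribute
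\[
\Lambda H(X)+X\sum_\alpha w_\alpha(\Lambda\log w_\alpha+\kappa_\alpha)
=\Lambda H(X)+\theta_{\alpha'}X+\Lambda X\,D(w\,\|\,q).
\]
For $X>0$, the unique minimizer is $w=q$. Adding the term of $\alpha'$ proves the claim.

On level $L$, the unique minimizer of $\Lambda_\alpha H(X)+\kappa_\alpha X$ is $\exp(-\kappa_\alpha/\Lambda_\alpha)$. Hence $m^\tau$ is unique and positive, $P_Lm^\tau=a_L^\tau$, and
\[
(P_lm^\tau)(\alpha)=q_\alpha\,(P_{l+1}m^\tau)(\alpha'),\qquad\alpha\in\cE_l,\ l<L .
\]
The factor $q_\alpha$ stays fixed throughout one call on level $l$. The statement about $a_l^n$ therefore follows from the interpolation step by downward induction on $l$. The remaining formulas follow from \eqref{eq:avg}.
\end{proof}

Next we need two scalar estimates. The second bounds the variation of a sequence by its entropy increments, without any upper bound on the sequence. It is the source of the exponent $3/4$ in \eqref{eq:param}.

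\begin{lemma}\label{lem:scalar}
Let $T\ge1$.
\begin{enumerate}
\item For any reals $r^0,\dots,r^T$, the rule \eqref{eq:dual} satisfies $|B_T|\le\sum_{n=1}^T\varphi^nr^n+4\sigma_T$.
\item For positive reals $a^0,\dots,a^T$, put $\bar a=\frac1T\sum_{n=1}^Ta^n$ and $\cD=\sum_{n=1}^TD(a^n\|a^{n-1})$. Then
\[
\Big(\sum_{n=1}^T(a^n-a^{n-1})^2\Big)^{1/2}\le2T^{1/4}(\cD+a^0+\bar a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1:} Let $F_n(B)=\max_{|\varphi|\le1}\{\varphi B-\sigma_n|\varphi|^2/2\}$. This function is convex and $1$-Lipschitz. If $\sigma_n>0$, its derivative is $1/\sigma_n$-Lipschitz. Put $\hat B=B_{n-1}+r^{n-1}$ and $\Delta=r^n-r^{n-1}$, so that $B_n=\hat B+\Delta$. Since $\varphi^n$ is a subgradient of $F_{n-1}$ at $\hat B$, the number
\[
\chi=F_{n-1}(B_n)-F_{n-1}(\hat B)-\varphi^n\Delta
\]
satisfies $0\le\chi\le2|\Delta|$ and $2\sigma_{n-1}\chi\le\Delta^2$. Thus
\[
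\chi(\sigma_n+\sigma_{n-1})\le\chi(2\sigma_{n-1}+|\Delta|)\le3\Delta^2=3(\sigma_n^2-\sigma_{n-1}^2).
\]
It follows that $\chi\le3(\sigma_n-\sigma_{n-1})$; if $\sigma_n=0$, both sides vanish. We also have $F_n\le F_{n-1}$, and $F_{n-1}(\hat B)\le F_{n-1}(B_{n-1})+\varphi^nr^{n-1}$ by the choice of $\varphi^n$. Therefore
\[
F_n(B_n)\le F_{n-1}(B_{n-1})+\varphi^nr^n+3(\sigma_n-\sigma_{n-1}).
\]
Sum over $n$, and use $F_0(B_0)=0$ and $|B_T|\le F_T(B_T)+\sigma_T/2$. This proves part 1.

\textbf{Step 2:} Let $\vartheta=T^{1/4}$, $a_*=\max_na^n$ and $M=\sum_{n=0}^Ta^n=a^0+\vartheta^4\bar a$. Write $a^n-a^{n-1}$ as the product of $\sqrt{a^n}-\sqrt{a^{n-1}}$ and $\sqrt{a^n}+\sqrt{a^{n-1}}$. By \eqref{eq:hell} and the Cauchy--Schwarz inequality,
\[
a_*\le a^0+\sum_n|a^n-a^{n-1}|\le a^0+2\sqrt{M\cD}\le a^0+\vartheta^2\cD+M/\vartheta^2 .
\]
The same factorization bounds the left side in part 2 by
\[
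2\sqrt{a_*\cD}\le\vartheta\cD+a_*/\vartheta\le2\vartheta\cD+a^0/\vartheta+a^0/\vartheta^3+\vartheta\bar a .
\]
Since $\vartheta\ge1$, part 2 follows.
\end{proof}

\begin{lemma}\label{lem:gap}
For every $u\in\R^E$ with $u\ge0$,
\begin{equation}\label{eq:key}
\begin{aligned}
\langle c,\bar m\rangle+\sum_ls_l\|R_l\|_1\le{}&\langle\psi,\rho\rangle-\sum_eu_e\big(\psi(e^-)-\psi(e^+)-c_e\big)\\
&+\sum_l\gamma_l\Big(D(P_lu\,\|\,a_l^0)+\|P_lu\|_1+\|a_l^0\|_1\Big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\cD_l=\sum_{n=1}^{T_l}D(a_l^n\|a_l^{n-1})$.

\textbf{Step 1: the primal steps.} The gradient of $\Phi_\tau$ vanishes at $m^\tau>0$, so $\Phi_\tau(u)-\Phi_\tau(m^\tau)=\sum_l\beta_lD(P_lu\|P_lm^\tau)$. Writing $n=n_l(\tau)$ in the $l$th term, this says
\[
\cL(m^\tau,\varphi^{(\tau)})-\cL(u,\varphi^{(\tau)})
=\sum_l\beta_l\Big(D(P_lu\|a_l^{n-1})-D(P_lu\|P_lm^\tau)-D(P_lm^\tau\|a_l^{n-1})\Big).
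\]
By Lemma \ref{lem:implicit} and Jensen's inequality, the mean of the $l$th bracket over $\{\tau:n_l(\tau)=n\}$ is at most
\[
D(P_lu\|a_l^{n-1})-D(P_lu\|a_l^n)-D(a_l^n\|a_l^{n-1}).
\]
The first two terms telescope in $n$, separately on each level. We average over all $\tau$, use Lemma \ref{lem:implicit} on the left side as well, and recall that $\beta_l/T_l=\gamma_l$. This gives
\begin{equation}\label{eq:primal}
\langle\tilde c,\bar m\rangle+\sum_l\frac{s_l}{T_l}\sum_{n=1}^{T_l}\langle\varphi_l^n,r_l^n\rangle
\le\cL(u,\bar\varphi)+\sum_l\gamma_l\big(D(P_lu\|a_l^0)-\cD_l\big).
\end{equation}

\textbf{Step 2: the dual steps.} We have $r_l^n-r_l^{n-1}=-A_l(a_l^n-a_l^{n-1})$, and each column of $A_l$ has $\ell_1$ norm at most $2$. Minkowski's inequality and part 2 of Lemma \ref{lem:scalar} give
\[
\begin{aligned}
\sum_{S\in\cV_l}\Big(\sum_n\big(r_l^n(S)-r_l^{n-1}(S)\big)^2\Big)^{1/2}
&\le2\sum_{\alpha\in\cE_l}\Big(\sum_n\big(a_l^n(\alpha)-a_l^{n-1}(\alpha)\big)^2\Big)^{1/2}\\
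&\le4T_l^{1/4}\big(\cD_l+\|a_l^0\|_1+\|P_l\bar m\|_1\big).
\end{aligned}
\]
Apply part 1 of that lemma to every cluster, sum, and multiply by $s_l/T_l$. By \eqref{eq:param},
\begin{equation}\label{eq:dualbound}
s_l\|R_l\|_1\le\frac{s_l}{T_l}\sum_{n=1}^{T_l}\langle\varphi_l^n,r_l^n\rangle+\gamma_l\big(\cD_l+\|a_l^0\|_1+\|P_l\bar m\|_1\big).
\end{equation}

\textbf{Step 3: summation.} Add \eqref{eq:dualbound} for all $l$ to \eqref{eq:primal}. The terms $\langle\varphi_l^n,r_l^n\rangle$ and $\cD_l$ cancel. By \eqref{eq:surcharge}, so do the terms $\|P_l\bar m\|_1$. Finally, \eqref{eq:res} and \eqref{eq:surcharge} give
\[
\cL(u,\bar\varphi)=\langle c,u\rangle+\sum_l\gamma_l\|P_lu\|_1+\langle\psi,\rho-\dv u\rangle,
\]
and \eqref{eq:key} follows.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:full}}

\begin{theorem}\label{thm:cycle}
There is a constant $C_d$, depending only on $d$, with the following property. For all $N\ge1$, all $1\le p\le\infty$ and all probability measures $\rho^0,\rho^1$ on $\{0,\dots,N\}^d$, Algorithm \ref{alg:full} returns a $C_d$-solution in $O(N^d)$ operations.
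\end{theorem}

The proof explains why there are three recursive calls. With $\nu$ calls, the errors $2^l\nu^{-3l/4}$ decay geometrically when $\nu>2^{4/3}$. The costs $\nu^l4^{-l}N^d$ decay geometrically when $\nu<4$.

\begin{proof}
\textbf{Step 1: feasibility of the flux.} Consider the divergence of the second sum in \eqref{eq:flux}. By Lemma \ref{lem:implicit} and \eqref{eq:res}, the residual of a cluster that is not new is the sum of the residuals of its children. The segments entering and leaving its point $o(S)$ therefore balance. This includes the single cluster $V$ on level $L$, whose residual is $0$. Every vertex $v$ is new on exactly one level, which is less than $L$, and there it contributes $(\rho-\dv\bar m)(v)$ at its own position. Hence $\dv\flux=\rho$. For $S\in\cV_l$, the points $o(S)$ and $o(S')$ lie in one $(l+1)$-cube, so their distance is at most $s_l$. Thus
\begin{equation}\label{eq:cost}
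f(\flux)\le\langle c,\bar m\rangle+\sum_ls_l\|R_l\|_1 .
\end{equation}

\textbf{Step 2: feasibility of the potentials.} For grid points $x,y$, sum $\psi(e^-)-\psi(e^+)-c_e$ along the path of Lemma \ref{lem:network}. The first group of edges contributes at most $\zeta(x)$, and the second at most $\zeta(y)$. Hence
\[
\psi(x)-\psi(y)\le\|x-y\|_p+100d^2+\zeta(x)+\zeta(y),
\]
which is the inequality in \eqref{eq:feas}.

\textbf{Step 3: the duality gap.} We construct a vector $u$ for Lemma \ref{lem:gap}, starting from zero. For each $k<L$ and each $k$-cube $Q$ with $\zeta_k(Q)>0$, add $(\rho^0+\rho^1)(Q)$ to one edge that attains $\zeta_k(Q)$. Then
\[
\sum_eu_e\big(\psi(e^-)-\psi(e^+)-c_e\big)=\langle\zeta,\rho^0+\rho^1\rangle,\qquad \sum_{e\in E_k}u_e\le2 .
\]
An edge $e\in E_k$ receives mass only from cubes contained in $Q_k(e^-)^+$. Therefore $u_e\le2^{dk}m_e^0$, and $(P_lu)(\alpha)\le2^{dk}a_l^0(\alpha)$ for every bundle $\alpha$ of class $k$. Level $l$ contains only the classes $k\le2l+1$, so \eqref{eq:prior} gives
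\[
D(P_lu\|a_l^0)+\|P_lu\|_1+\|a_l^0\|_1\le\sum_{k=0}^{2l+1}\Big(2dk\log2+2\sum_{e\in E_k}m_e^0\Big)=O\big((l+1)^2\big).
\]
This bound does not involve $N$. Combining it with \eqref{eq:key}, \eqref{eq:cost} and \eqref{eq:pot}, we obtain
\[
f(\flux)-\langle\phi^0,\rho^0\rangle+\langle\phi^1,\rho^1\rangle
\le100d^2+O\Big(\sum_{l\ge0}(l+1)^2\big(2/3^{3/4}\big)^l\Big).
\]
The series converges because $2^4<3^3$. This proves \eqref{eq:gap} with a constant $C_d$.

\textbf{Step 4: the operation count.} The network and the levels cost $O(N^d)$ by Lemmas \ref{lem:network} and \ref{lem:levels}. So do $m^0$ and the vectors $a_l^0$, which we obtain by summing from children to parents over cubes and bundles. Apart from its recursive calls, one call on level $l$ costs $O(|\cV_l|+|\cE_l|)$, including the updates of all running sums. The whole cycle therefore costs
\[
\sum_{l=0}^L3^l\,O\big(N^d4^{-l}(l+1)^{5d}\big)=O(N^d).
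\]
The flux \eqref{eq:flux} has $O(N^d)$ segments. One pass from parents to children over the clusters gives $\psi$. To obtain $\zeta_k$, we maximize first over the edges with tail in each $k$-cube, and then over the at most $13^d$ cubes of each $Q^+$. One pass from coarse to fine cubes then gives $\zeta$. These steps also cost $O(N^d)$.
\end{proof}

We now return to the unit cube and state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $1\le p\le\infty$, $h=1/N$ and $0<\varepsilon\le h$.
\begin{enumerate}
\item For any probability measures $\rho^0,\rho^1$ on $\Omega^h$, an $\varepsilon$-solution can be computed deterministically in $O(\varepsilon^{-d})$ operations, with a constant depending only on $d$. In particular, $W_1(\rho^0,\rho^1)$ can be computed up to an additive error $h$ in $O(N^d)$ operations.
\item Any deterministic algorithm that always computes $W_1$ with error less than $1/4$ reads at least $(N/(4d))^d$ input entries in the worst case.
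\end{enumerate}
\end{theorem}

Part 1 extends to measures with $n$ atoms anywhere in $[0,1]^d$, if locating a point in a uniform grid has unit cost. Moving the atoms to a grid of step $h=1/\lceil3d/\varepsilon\rceil$ changes $W_1$ by at most $2dh$. So for $0<\varepsilon\le1$, the distance is found up to $\varepsilon$ in $O(n+\varepsilon^{-d})$ operations.

\begin{proof}
For part 1, let $N'=N\lceil C_dh/\varepsilon\rceil$, so that $C_d/\varepsilon\le N'\le(C_d+1)/\varepsilon$. The grid of step $1/N'$ contains $\Omega^h$. Apply Theorem \ref{thm:cycle} on this grid, and divide positions and potentials by $N'$. The gap becomes at most $C_d/N'\le\varepsilon$.

For part 2, take $\rho^0=\delta_x$ and $\rho^1=\delta_0$. The distance is at most $1/4$ if $x\in[0,1/(4d)]^d$, and at least $3/4$ if $x_1\ge3/4$. Each of these regions has at least $(N/(4d))^d$ grid points. Suppose that an algorithm always reads fewer entries, and answer $0$ whenever it reads an entry of $\rho^0$. When it stops, both regions contain an unread point. Its error is at least $1/4$ on one of the two corresponding inputs.
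\end{proof}

\subsection{Summary of complexities}
Table \ref{tab} compares the bounds for $d=2$. Our error is measured against $W_1$ itself, whereas \cite{LYLC} solves a finite-difference approximation of it. For $p=1$ the two problems have the same value, and Appendix \ref{app:grid} converts our output to the finite-difference variables.

\begin{table}[ht]
\centering
\caption{Complexity of reaching error $O(h)$ in two dimensions. The first row is conditional, and the second is an expected running time.}\label{tab}
\medskip
\begin{tabular}{l|c|c|c}
\hline
 & $p=1$ & $p=2$ & $p=\infty$\\\hline
Cascadic multilevel \cite{LYLC} & $O(N^3\log N)$ & $O(N^3\log N)$ & $O(N^3\log N)$\\
Planar min-cost flow \cite{Dong} & $N^2\log^{O(1)}N$ & -- & --\\
Min-cost flow \cite{CKLPPS,vdB} with \cite{BGV,BI} & $N^{2+o(1)}$ & $N^{2+o(1)}$ & $N^{2+o(1)}$\\
Theorem \ref{thm:main} & $O(N^2)$ & $O(N^2)$ & $O(N^2)$\\\hline
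\end{tabular}
\end{table}

\section{Conclusion}
A single multilevel cycle computes the Wasserstein-1 distance to grid accuracy, with a certificate, in a number of operations proportional to the input size. No regularity of the distributions or of the optimal solutions is needed. The result is asymptotic: the constants in our analysis are large, and we have neither implemented the method nor analyzed rounding errors. It would be useful to find a version with practical constants, and one that also outputs a coupling in linear time.

\appendix
\section{The proof of Lemma \ref{lem:network}}\label{app:network}

\begin{proof}
\textbf{Step 1: counting.} Fix the $k$-cube containing the tail of an edge of $E_k$. Fix also $i_0$, $t$ and the classes of the endpoints, for which there are $O(1)$ choices. Then $z_{i_0}$ and $z'_{i_0}$ are determined. For each other coordinate and each $j$, condition \eqref{eq:edge} leaves at most $2^{k-j}/\eta_{k+1}$ values of $z_i$, and then $O(2^j/\eta_{k+1})$ values of $z_i'$. Summing over $j$ gives $O(2^k(k+1)^5)$ pairs. The cube therefore contains the tails of
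\[
O\big(2^{k(d-1)}(k+1)^{5(d-1)}\big)=O(2^{dk})
\]
edges. Multiplying the left side by the number of $k$-cubes bounds $|E_k|$. Moreover, $|V_k|\le d\,2^{L-k}(2^L/\eta_k)^{d-1}$.

The same enumeration lists the edges. Their coordinates, in units of $\eta_{k+1}$, are integers of size $O(N(k+1)^2)$. Since $2^k\le N$ and $d\ge2$, radix sort removes repetitions and matches endpoints with vertices in $O(N^d2^{-k}(k+1)^{5d})$ operations. The sum over $k$ is $O(N^d)$.

\textbf{Step 2: an estimate uniform in $p$.} Let $g(\mu)=\|(1,\mu)\|_p$ for $\mu\in\R^{d-1}$, and let $\lambda(s)=\dist(s,\{-1,0,1\})$. We claim that for every $\mu\in[-1,1]^{d-1}$ there is $\xi\in\R^{d-1}$ such that
\begin{equation}\label{eq:taylor}
g(\mu+w)\le g(\mu)+\xi\cdot w+4d\sum_i\min\Big\{|w_i|,\frac{w_i^2}{\lambda(\mu_i)}\Big\}\qquad\text{for all }w\in\R^{d-1}.
\end{equation}
When $\lambda(\mu_i)=0$, the minimum means $|w_i|$.

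Let $g_i(s)$ be the value of $g$ when $\mu_i$ is replaced by $s$. This function is convex and $1$-Lipschitz. Let $\xi_i$ be a subgradient at $\mu_i$. For $p<\infty$, we have $g_i(s)=(A^p+|s|^p)^{1/p}$ with $A\ge1$. For $0<|s|<1$,
\[
g_i''(s)=(p-1)|s|^{p-2}A^p(A^p+|s|^p)^{1/p-2}\le(p-1)|s|^{p-2}\le\frac1{|s|(1-|s|)}\le\frac2{\lambda(s)} .
\]
The middle inequality uses $|s|^{p-1}\le\exp(-(p-1)(1-|s|))$ and $xe^{-x}\le1$. For $p=\infty$, the function $g_i$ is constant on $[-1,1]$, so the same bound holds.

Consequently $g_i(\mu_i+s)-g_i(\mu_i)-\xi_is$ is at most $2s^2/\lambda(\mu_i)$ when $0<|s|\le\lambda(\mu_i)/2$. It is at most $2|s|$ for all $s$. Hence it is always at most $4\min\{|s|,s^2/\lambda(\mu_i)\}$. Convexity gives $g(\mu+w)\le\frac1{d-1}\sum_ig_i(\mu_i+(d-1)w_i)$, and \eqref{eq:taylor} follows.

\textbf{Step 3: the path.} For $x=y$, take the empty path. Otherwise, relabel the axes so that $|y_1-x_1|=\|y-x\|_\infty$. We treat $y_1>x_1$; the other case is obtained by reversing the order on the first axis. Write $y-x=(y_1-x_1)(1,\mu)$, where $\mu=(\mu_2,\dots,\mu_d)\in[-1,1]^{d-1}$.

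Let $K\ge0$ be the least integer with $y_1-x_1<2^{K+3}$. Then $K<L$, and $y_1-x_1\ge2^{K+2}$ if $K\ge1$. Put $X_0=x_1$ and $Y_0=y_1$. For $1\le k\le K$, let $X_k,Y_k$ be the multiples of $2^k$ with
\[
2^k\le X_k-x_1<2^{k+1},\qquad 2^k\le y_1-Y_k<2^{k+1}.
\]
For $k<K$, the differences $X_{k+1}-X_k$ and $Y_k-Y_{k+1}$ belong to $2^k\{1,2,3\}$. Also, $Y_K-X_K\in2^K\{1,\dots,7\}$.

Define integers $j_{k,i}\ge0$ by $4^{j_{k,i}}\le1+2^k\lambda(\mu_i)<4^{j_{k,i}+1}$. Since $\lambda(\mu_i)\le1/2$, we have $j_{k,i}\le k/2$. Moreover, $j_{k+1,i}-j_{k,i}\in\{0,1\}$. Take the points of the segment $[x,y]$ with first coordinates $X_k$ and $Y_k$, and round each coordinate $i\ge2$ down to a multiple of $2^{j_{k,i}}\eta_k$. This gives vertices $x^k,y^k\in V_k$, with $x^0=x$ and $y^0=y$. The path is
\[
x^0\to x^1\to\dots\to x^K\to y^K\to\dots\to y^1\to y^0 .
\]

Consider a step whose smaller superscript is $k$. Its displacement is $(t,t\mu+\delta)$, where $t\in2^k\{1,\dots,7\}$ and $\delta$ is the difference of two rounding errors. Fix $i\ge2$ and put $j=j_{k,i}$. Both errors in coordinate $i$ lie in $(-2^{j+1}\eta_k,0]$, so
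\begin{equation}\label{eq:delta}
|\delta_i|\le2^{j+1}\eta_k .
\end{equation}
The $i$th coordinates of both endpoints lie in $2^j\eta_{k+1}\Z$, and
\[
\dist\big(t\mu_i+\delta_i,\{-t,0,t\}\big)\le t\lambda(\mu_i)+|\delta_i|\le28\cdot4^j+2^{j+1}\le30\cdot4^j .
\]
Thus the step is an edge of $E_k$.

Let the first group consist of the edges with tails $x^0,\dots,x^K$, and the second of the remaining edges. Each group has at most one edge of every class. An edge of class $k$ has tail $x^k$ or $y^{k+1}$, and $\|x^k-x\|_\infty\le3\cdot2^k$, $\|y^{k+1}-y\|_\infty\le6\cdot2^k$. These tails lie in $Q_k(x)^+$ and $Q_k(y)^+$, respectively.

\textbf{Step 4: its length.} By \eqref{eq:taylor}, the step above has length
\[
t\,g(\mu+\delta/t)\le t\,g(\mu)+\xi\cdot\delta+4d\sum_i\min\Big\{|\delta_i|,\frac{\delta_i^2}{t\lambda(\mu_i)}\Big\}.
\]
If $j=0$, then \eqref{eq:delta} bounds the $i$th minimum by $2\eta_k$. If $j\ge1$, then $t\lambda(\mu_i)\ge4^j-1$, and the minimum is at most $4^{j+1}\eta_k^2/(4^j-1)\le6\eta_k$. Along the path, the terms $t\,g(\mu)$ sum to $\|x-y\|_p$, and the vectors $\delta$ sum to zero. There are at most two edges of each class, so the excess length is at most $48d^2\sum_k\eta_k\le100d^2$.
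\end{proof}

\section{The proof of Lemma \ref{lem:levels}}\label{app:levels}

\begin{proof}
By Lemma \ref{lem:network}, there are $O(N^d4^{-l}(l+1)^{5d})$ vertices and edges of classes $2l-1$, $2l$ and $2l+1$. The number of $l$-cubes is $O(N^d2^{-ld})=O(N^d4^{-l})$, because $d\ge2$. It remains to show that each class $k\le2l-2$ has $O(N^d4^{-l})$ bundles.

If $k\le l$, the $l$-cube of the tail leaves $O(1)$ choices for the $l$-cube of the head, and the bound follows. Suppose that $l<k\le2l-2$, and fix $i_0$ and $t$. The tail lies on a hyperplane $z_{i_0}\in2^k\Z$, so its $l$-cube can be chosen in $O(N^d2^{-k-l(d-1)})$ ways. The $i_0$th index of the cube of the head is then determined, and each other index has $O(2^{k-l})$ possible values. Since $k\le2l$, the number of bundles is
\[
O\big(N^d\,2^{k(d-2)-2l(d-1)}\big)=O(N^d4^{-l}).
\]

To build level $l$ from level $l-1$, keep one representative of each cluster and bundle. Group the representatives that are to be merged by radix sort on their $l$-cubes and, for bundles, their class. Then append the new singletons. The keys are tuples of $O(1)$ integers in $[0,N]$, so the cost is linear in $N$ plus the sizes of the two levels. The representatives give $A_l$, and summation over children gives $b_l$. The total cost is $O(N^d+NL)=O(N^d)$.
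\end{proof}

\section{Grid flux and Kantorovich potential for $p=1$}\label{app:grid}
For $p=1$, the discrete problems in \cite{LYLC} ask for a flow between neighboring grid points and for a single $1$-Lipschitz potential. We obtain both from the output of Algorithm \ref{alg:full} in $O(N^d)$ operations, without increasing the gap. We again use grid units.

For $s\in[0,1)$, let $J_s(z)=(\lfloor z_i+s\rfloor)_{i=1}^d$. This map sends the domain to the grid and fixes the grid points. It satisfies $\int_0^1\|J_sz-J_sz'\|_1\,ds=\|z-z'\|_1$. Replace each segment $[z,z']$ of $\flux$ by $\int_0^1[J_sz,J_sz']\,ds$, which is a combination of at most $2d+1$ segments between grid points. This preserves the cost and the divergence $\rho$. Replace each new segment by a path of at most $d$ axis-parallel segments of the same total length. Adding these along each grid line by prefix sums gives a feasible grid flow of cost at most $f(\flux)$.

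For the potential, put $\phi(x)=\min_{y\in V_0}\{\phi^1(y)+\|x-y\|_1\}$. It is computed by one forward and one backward sweep along each axis. The function $\phi$ is $1$-Lipschitz, and $\phi^0\le\phi\le\phi^1$ by \eqref{eq:feas}. Hence $\langle\phi,\rho\rangle\ge\langle\phi^0,\rho^0\rangle-\langle\phi^1,\rho^1\rangle$.

\end{document}
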